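# The exact sample size for identifying the correlated block of an ultrahigh dimensional precision matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-diagonal regularization of a precision matrix rests on finding a small sub-group of correlated variables among $p$ nearly independent ones. For Gaussian data, the sample size needed for this task is determined here up to a factor $1+o(1)$. The sub-group has at most $m$ members, each with multiple correlation at least $\rho$ with the other members, and $m+\log p$ is small relative to the sample size. No sparsity, eigenvalue bound or minimum entry size is imposed on the block. Above an explicit sample size $n^*$, a subset screening procedure recovers the sub-group with probability tending to one. Below $n^*$, the worst-case error probability of every procedure tends to one. When $m\rho^2\le1$, the order of $n^*$ is $(\log p+\sqrt{m\log p})/\rho^2$, whereas covariance column-wise screening with the usual threshold needs order $m\log p/\rho^2$.

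**Keywords:** Precision matrix estimation, block-diagonal structure, exact recovery, sharp threshold.

## 1. Introduction

A precision matrix $\Theta=\Sigma^{-1}$ cannot be estimated from far fewer observations than variables unless it has some structure. Yang, Dai and Pan (2023) proposed to keep the dependence inside one small sub-group $\mathcal M$ and to treat all other variables as independent. They locate $\mathcal M$ by covariance column-wise screening (CCS), which sums the absolute off-diagonal entries in each column of a thresholded covariance matrix. Their main result, Theorem 2, is a sufficient condition for CCS to recover $\mathcal M$. Their theory uses sub-Gaussian tails, bounded eigenvalues, bounded $\ell_q$ column sums with $q<1$, $\log p=o(n^{1/3})$, and a separation of larger order than $(n^{-1}\log p)^{(1-q)/2}$. It gives no lower bound.

Most related recovery guarantees concern individual entries. This is the case for correlation screening (Hero and Rajaratnam, 2011), adaptive thresholding (Cai and Liu, 2011), graphical sure screening (Luo et al., 2014), and graph selection without eigenvalue bounds (Misra et al., 2020). Devijver and Gallopin (2018) select blocks by penalized likelihood and bound the Hellinger risk. Arias-Castro et al. (2015) test for the presence of a positively correlated group.

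Sharp recovery thresholds are known for a submatrix planted in a matrix with independent entries. Butucea et al. (2015) treat an elevated mean, and Hajek et al. (2017) treat a known entry distribution. These works are the closest to ours. They show that the threshold is the larger of a global and a local one, with a crossover at $m=p^{1/9}$ in the Gaussian case. We borrow this division, and the separate treatment of small and large overlaps. The order $\log p+\sqrt{m\log p}$ is known from selection with prescribed groups (Butucea et al., 2023), and sharp constants for chi-square selectors appear in Butucea and Stepanova (2017). Sample sizes of order $m\log p/\log m$ occur in sparse regression (Wang et al., 2010).

This paper finds the sharp threshold when the block is an arbitrary unknown covariance matrix. The strength of a variable is measured by its multiple correlation with the rest of the sub-group. For example, when $m/\log p\to\infty$, the critical sample size is

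$$
n^*\sim\max\left\{\frac{\sqrt{8m\log(p/m)}}{\rho^2},\ \frac{2m\log(p/m)}{\log(1+m\rho^2)},\ \frac{2\sqrt m(\sqrt{\log p}+\sqrt{\log m})}{\rho^2}\right\}.\tag{1}
$$

The three terms come from a block with many tiny correlations, a block with one near-collinearity, and single variables attached weakly to a known block. For general $m$, the first two mechanisms combine through a one-dimensional minimization.

The result improves on the identification theorem of Yang et al. (2023) in three ways. First, the condition is both necessary and sufficient, including its constant. Second, the block may be dense, ill-conditioned or disconnected, and all its correlations may lie below the entrywise noise level. Third, $\log p=o(n)$ replaces $\log p=o(n^{1/3})$. In return we assume Gaussian data and $m=o(n)$, measure the dependence outside $\mathcal M$ differently, and use an exhaustive search. The two sets of hypotheses are therefore not nested.

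Section 2 gives the procedure and the theorems. Section 3 evaluates the threshold and compares it with CCS. Section 4 is a discussion, and the Appendix contains the proofs.

## 2. Methodology

The data form an $n\times p$ matrix $X$ with independent $N(0,\Sigma)$ rows, and $S=X^\top X/n$. An unknown mean can be removed by an orthogonal transformation at the cost of one observation. For an index set $C$, let $X_C$ be the corresponding columns and $P_C$ the projection onto their span. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A scalar function acts on a symmetric matrix through its eigenvalues. Limits are taken as $p\to\infty$, and

$$L=\log p,\qquad \ell=\log(p/m),\qquad \omega=L+\sqrt{mL}.$$

### 2.1. The Sub-group and the Critical Sample Size

The squared multiple correlation of variable $j$ with the variables in $C$ is $\rho^2_{j|C}=\Sigma_{jC}\Sigma_{CC}^{-1}\Sigma_{Cj}/\Sigma_{jj}$. When $C$ contains all other variables, it equals $1-(\Sigma_{jj}\Theta_{jj})^{-1}$.

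For $0\le\eta<\rho^2$, let $\mathcal F(m,\rho,\eta)$ consist of the positive definite $\Sigma$ for which there is a set $\mathcal M$ with $\#\mathcal M\le m$ and

$$
\rho^2_{j|\mathcal M\setminus\{j\}}\ge\rho^2\quad(j\in\mathcal M),\qquad 1-(\Sigma_{jj}\Theta_{jj})^{-1}\le\eta\quad(j\notin\mathcal M).
$$

The set $\mathcal M$ is determined by $\Sigma$ and may be empty. The case $\eta=0$ is the exact block-diagonal model.

Put

$$\phi(\lambda)=\lambda-1-\log\lambda,\qquad f(\lambda)=\lambda+\lambda^{-1}-2,\qquad h(y)=\phi(1+y).$$

Define $G$ on $[0,\infty)$ by $G(f(\lambda))=\phi(\lambda)$ for $0<\lambda\le1$, and let

$$
\mathcal I(n,s)=\min_{0\le u\le s}\left\{\frac m4h\Big(\frac{nu}m\Big)+\frac n{2m}G\big(m(s-u)\big)\right\}.\tag{2}
$$

In (2), a part $u$ of the dependence is spread over the whole block, and the remainder comes from one small eigenvalue. The function $\mathcal I(\cdot,s)$ increases continuously from $0$ to $\infty$. Define the global, local and critical sample sizes by

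$$
\mathcal I(n_{\rm gl},\rho^2)=\ell,\qquad n_{\rm loc}=\frac{2\sqrt m(\sqrt L+\sqrt{\log m})}{\rho^2},\qquad n^*=\max(n_{\rm gl},n_{\rm loc}).
$$

### 2.2. Subset Screening

Let $B\ne\emptyset$ and $C$ be disjoint, and write $k=\#B$, $c=\#C$ and $N=n-c$. Let $\hat\rho^2_{j|C}=\|P_CX_j\|^2/\|X_j\|^2$. Let $\hat Q$ be the sample partial correlation matrix of $B$ given $C$, that is, $X_B^\top(I-P_C)X_B$ rescaled to unit diagonal. Define

$$
U=\sum_{j\in B}(n\hat\rho^2_{j|C}-c)-2N\log\det\hat Q-2\mu_{k,N},\qquad V=N\sum_{i:\,\lambda_i(\hat Q)<1-\delta}\phi(\lambda_i(\hat Q)),
$$

where $\delta$ is a small constant and $\mu_{k,N}=-N\sum_{i=0}^{k-1}\mathrm E\log(\chi^2_{N-i}/N)$.

The log-determinant is the classical likelihood ratio statistic for independence. It is doubled because a correlation inside $B$ serves two members of $B$. The statistic $V$ responds to near-collinearity.

For $i=0,\dots,\lceil2\ell\rceil$, let $y_i\ge0$ solve $mh(y_i)/4=i$. Let $\mathcal T$ be the set of numbers $y_i/(1+y_i)$, and put

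$$
J=\max_{\theta\in\mathcal T}\left\{\frac{\theta U}4+\frac{(1-\theta)V}2-\frac{km}4h(-\theta)\right\}.
$$

**Algorithm 1 (Subset Screening Procedure).**

*Require:* a size bound $m$ and a constant $\delta\in(0,1/20]$.

1. If $k\ge m/L^2$, the pair $(B,C)$ *passes* when $J>(1+3\delta)k\ell$.
2. If $k<m/L^2$, it passes when $V>0$ or $U>2(1+\delta)k\sqrt{mL}$.
3. A set $\mathcal N$ with $\#\mathcal N\le m$ is *admissible* if $(B,\mathcal N\setminus B)$ passes for every nonempty $B\subset\mathcal N$. The empty set is admissible.

*Return:* an admissible set $\hat{\mathcal M}$ of largest size.

### 2.3. Asymptotic Properties

**Assumption 1 (Small Sub-group).** There are constants $\beta,\bar\rho<1$ with $2\le m\le p^\beta$ and $0<\rho\le\bar\rho$. Moreover, $m+L=o(n^*)$.

**Assumption 2 (Weak Outside Dependence).** $\eta=o(\min\{1/m,\ \omega/n\})$.

Lemma 1 in the Appendix gives

$$
n^*\asymp\frac{\sqrt{mL}}{\rho^2}+\frac{mL}{\log(1+m\rho^2)}.\tag{3}
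$$

Hence $m+L=o(n^*)$ holds automatically if $\log m=o(L)$ and $m/\rho\to\infty$. It also holds if $\rho\to0$ and $m\rho^4=o(L)$. When $n\asymp n^*$, Assumption 2 is satisfied by every $\eta=o(\min\{\rho^2,1/m\})$.

**Theorem 1 (Identification Above the Threshold).** Let Assumptions 1 and 2 hold, and fix $\delta\in(0,1/20]$. If $n\ge(1+10\delta)n^*$, then Algorithm 1 satisfies

$$\sup_{\Sigma\in\mathcal F(m,\rho,\eta)}\Pr(\hat{\mathcal M}\ne\mathcal M)\to0.$$

**Theorem 2 (Impossibility Below the Threshold).** Let Assumption 1 hold, and fix $\varepsilon\in(0,1)$. If $n\le(1-\varepsilon)n^*$, then

$$\inf_{\tilde{\mathcal M}}\ \sup_{\Sigma\in\mathcal F(m,\rho,0)}\Pr(\tilde{\mathcal M}\ne\mathcal M)\to1,$$

where the infimum is over all estimators. If $mL=o(n^*)$, this remains true when the supremum is restricted to $\|\Sigma-I\|\le\varepsilon_0$, for any fixed $\varepsilon_0>0$.

Since $\delta$ and $\varepsilon$ can be arbitrarily small, the two theorems locate the threshold exactly. The last statement shows that bounding the eigenvalues does not lower it when $mL=o(n^*)$, for example when $m\rho^2\to0$.

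Let $\mathcal B(\Sigma)$ retain the block $\Sigma_{\mathcal{MM}}$ and the diagonal of $\Sigma$. Let $\hat\Theta$ have the block $S_{\hat{\mathcal M}\hat{\mathcal M}}^{-1}$, the diagonal entries $1/S_{jj}$ for $j\notin\hat{\mathcal M}$, and zeros elsewhere.

**Theorem 3 (Consistency of the Precision Matrix Estimator).** Under the conditions of Theorem 1,

$$\|\Sigma^{1/2}\hat\Theta\Sigma^{1/2}-I\|\le b_\Sigma+(1+b_\Sigma)\,O_P\big(\sqrt{(m+L)/n}\big),$$

where $b_\Sigma=\|\mathcal B(\Sigma)^{-1/2}\Sigma\,\mathcal B(\Sigma)^{-1/2}-I\|$.

The term $b_\Sigma$ is the bias of the block-diagonal approximation and vanishes when $\eta=0$. No condition number enters the bound.

### 2.4. Selection of $m$ and $\delta$

Algorithm 1 uses neither $\rho$ nor the true size of $\mathcal M$. Any upper bound $m$ satisfying Assumption 1 may be supplied, and $\delta$ fixes the margin over $n^*$. If $\rho$ is known and $n\gg n^*$, one may screen with only $\lceil(1+10\delta)n^*\rceil$ observations. Every $\eta=o(\min\{\rho^2,1/m\})$ is then tolerated.

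## 3. Comparison Studies

### 3.1. Explicit Forms of the Threshold

Let $h^{-1}$ be the inverse of $h$ on $[0,\infty)$. The two endpoints in (2) give the diffuse and collinear sample sizes

$$n_{\rm d}=\frac{m\,h^{-1}(4\ell/m)}{\rho^2},\qquad n_{\rm c}=\frac{2m\ell}{G(m\rho^2)}.$$

**Proposition 1.** Let $2\le m\le p^\beta$.

(a) If $m\rho^2\to0$, then $n^*\sim\max(n_{\rm d},n_{\rm loc})$.

(b) If $m=o(L)$, then $n^*\sim n_{\rm c}$.

(c) If $m/L\to\infty$, then (1) holds.

In particular, $n^*\sim4\log p/\rho^2$ when $m=o(L)$ and $m\rho^2\to0$. An arbitrary block is then no harder to find than one correlated pair.

### 3.2. Comparison with CCS

Consider CCS with the thresholds $\gamma\sqrt{S_{ii}S_{jj}L/n}$ of Yang et al. (2023, equation (8)), where $\gamma\ge2$, and with any nonnegative cutoff.

**Proposition 2.** Let $m\to\infty$, $m\rho^2\le1$, $L=o(n)$ and $n\le mL/(36\rho^2)$. There is $\Sigma\in\mathcal F(m,\rho,0)$, with eigenvalues in $[1/2,4]$, for which CCS fails with probability tending to one.

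By (3), this version of CCS exceeds the optimal sample size by a factor of order at least $\min\{m,\sqrt{m\log p}\}$. The loss arises because thresholding deletes small correlations before they can be pooled.

## 4. Discussion

Theorems 1 and 2 settle, to first order, how many Gaussian observations are needed to identify a small correlated sub-group. They do not cover non-Gaussian data, or the cases in which $n^*$ is of order at most $m+\log p$.

Algorithm 1 examines all sets of size at most $m$. For growing $m$ it is a statistical benchmark and does not compete with CCS in speed. The hardness results for sparse principal components (Berthet and Rigollet, 2013) suggest that polynomial-time procedures cannot always reach $n^*$, but we do not prove this.

## Appendix

Throughout, $K$ and the implied constants may depend on $\beta,\bar\rho,\delta,\varepsilon$. All $o(\cdot)$ terms are uniform in $\Sigma$ and in the index sets. Note that $\ell\asymp L$.

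### A.1. Preliminary Results

For a standard Gaussian vector $z$ and $A\succeq0$, each of the inequalities

$$
-2\|A\|_F\sqrt x\ \le\ z^\top Az-\operatorname{tr}A\ \le\ 2\|A\|_F\sqrt x+2\|A\|x\tag{4}
$$

fails with probability at most $e^{-x}$ (Laurent and Massart, 2000, Lemma 1). For symmetric $A$, splitting into positive and negative parts bounds the absolute deviation by $K(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-4e^{-x}$.

The singular values of an $N\times k$ standard Gaussian matrix, $k\le N$, lie in

$$
\big[\sqrt N-\sqrt k-\sqrt{2x},\ \sqrt N+\sqrt k+\sqrt{2x}\big]\tag{5}
$$

with probability at least $1-2e^{-x}$ (Davidson and Szarek, 2001, Theorem II.13). The Wishart formulas used below can be found in Muirhead (1982, Chapter 3).

**Lemma 1.**

(a) $G$ is increasing and concave, with $G(0)=0$, $G'(0)=1/2$ and $G(y)\sim\log y$ as $y\to\infty$. Also $\min(1,\lambda)f(\lambda)/2\le\phi(\lambda)\le f(\lambda)$, and $y^2/(2+2y)\le h(y)\le y^2/2$ for $y\ge0$.

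(b) For $t\ge1$, $\mathcal I(tn,s)\ge t\,\mathcal I(n,s)$ and $\mathcal I(tn,s)\ge\mathcal I(n,ts)$.

(c) For $0<t<1$,

$$\max(n_{\rm d},n_{\rm c})\le n_{\rm gl}\le\max\{n_{\rm d}/t,\ 2m\ell/G((1-t)m\rho^2)\}.$$

Consequently (3) holds.

*Proof.* Part (a) follows from $\phi'(\lambda)=f'(\lambda)\lambda/(1+\lambda)$, from $f(\lambda)=\phi(\lambda)+\phi(1/\lambda)$, and from $h'(y)=y/(1+y)$. Part (b) follows from $h(ty)\ge th(y)$ and $G(ty)\le tG(y)$.

For the lower bound in (c), take $u=\rho^2$ and $u=0$ in (2). For the upper bound, note that every $u$ satisfies $u\ge t\rho^2$ or $\rho^2-u\ge(1-t)\rho^2$. Finally, $n_{\rm d}\asymp\omega/\rho^2$ and $G(y)\asymp\log(1+y)$, which gives (3). ∎

For real $\nu>k-1$, let $W_{k,\nu}$ be a $k\times k$ Wishart matrix with $\nu$ degrees of freedom and mean $I$. Its density is

$$
(\det W)^{-(k+1)/2}\exp\Big\{-\kappa(\nu)-\frac\nu2\operatorname{tr}\phi(W)\Big\},\qquad\kappa(\nu)=\log\Gamma_k(\nu/2)+\frac{k\nu}2\log\frac{2e}\nu.\tag{6}
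$$

Bartlett's decomposition gives $\mu_{k,N}=N\,\mathrm E\operatorname{tr}\phi(W_{k,N})=-2N\kappa'(N)$. Write

$$\Phi(W)=\sum_{i:\,\lambda_i(W)<1-\delta/2}\phi(\lambda_i(W)).$$

**Lemma 2.**

(a) Let $k=o(N)$ and $Y=N\operatorname{tr}\phi(W_{k,N})-\mu_{k,N}$. Uniformly in $\theta\le1-\delta$,

$$\log\mathrm Ee^{\theta Y/2}=(1+o(1))\,\frac{k(k+1)}4\,h(-\theta).$$

Tilting by $e^{\theta Y/2}$ turns the law of $W_{k,N}$ into that of $W_{k,(1-\theta)N}$. Moreover, $-Kk\sqrt x\le Y\le K(k\sqrt x+x)$ with probability at least $1-2e^{-x}$.

(b) If $k=o(\nu)$, then eventually $\mathrm E\exp\{(1-\delta/2)\nu\Phi(W_{k,\nu})/2\}\le2$.

*Proof.* (a) The tilting statement is immediate from (6), and

$$\log\mathrm Ee^{\theta Y/2}=\kappa((1-\theta)N)-\kappa(N)+\theta N\kappa'(N).$$

The trigamma function satisfies $\psi_1(z)=z^{-1}+z^{-2}/2+O(z^{-3})$. Hence, for $\nu\ge\delta N$,

$$\kappa''(\nu)=\frac14\sum_{i=0}^{k-1}\psi_1\Big(\frac{\nu-i}2\Big)-\frac k{2\nu}=(1+o(1))\frac{k(k+1)}{4\nu^2}.$$

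Integrating twice proves the formula. Chernoff's inequality gives the tail bounds, because $h(-\theta)\le\theta^2$ for $\theta\le1/2$.

(b) We iterate a density bound of Edelman (1988). The ordered eigenvalues $z_1\le\dots\le z_k$ of $\nu W_{k,\nu}$ have density

$$
g_{k,\nu}(z)=\frac{\pi^{k/2}2^{-k\nu/2}}{\prod_{i=1}^k\Gamma(\frac{\nu-i+1}2)\Gamma(\frac i2)}\prod_iz_i^{(\nu-k-1)/2}e^{-z_i/2}\prod_{i<j}(z_j-z_i).
$$

Let $q_r$ be the $\chi^2_r$ density, and set $g_{0,\nu}=1$. Bounding $z_j-z_1$ by $z_j$ gives

$$
g_{k,\nu}(z)\le\frac{\sqrt\pi\,\Gamma(\frac{\nu+1}2)}{\Gamma(\frac{\nu-k+2}2)\Gamma(\frac k2)}\;q_{\nu-k+1}(z_1)\;g_{k-1,\nu+1}(z_2,\dots,z_k).
$$

The prefactor is at most $\exp\{Kk\log(e\nu/k)\}=e^{o(\nu)}$. By iteration, the $r$ smallest eigenvalues have joint density at most $\prod_{i=1}^re^{o(\nu)}q_{\nu-k-1+2i}(z_i)$.

For $\lambda<1-\delta/2$ we have $1+\log(1/\lambda)\le K\phi(\lambda)$. Stirling's formula then gives $\nu q_{\nu'}(\nu\lambda)\le\exp\{-(1-o(1))\nu\phi(\lambda)/2\}$, uniformly over these $\lambda$ and over $|\nu'-\nu|\le k$. So the event that exactly $r$ eigenvalues of $W_{k,\nu}$ lie below $1-\delta/2$ contributes at most $e^{-r\nu/K}$ to the expectation. Sum over $r\ge0$. ∎

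Algorithm 1 is scale invariant, so until the end of A.2 we take $\Sigma_{jj}=1$. Fix disjoint $B,C$ with $1\le k\le m$ and $c\le m$. Let $Q$ be the population partial correlation matrix of $B$ given $C$, and put

$$D=\operatorname{diag}(1-\rho^2_{j|C})_{j\in B},\qquad a=\sum_{j\in B}\rho^2_{j|C},\qquad d=-\log\det Q=\operatorname{tr}\phi(Q),\qquad t=a+d.$$

Write $r_j=\rho^2_{j|(B\cup C)\setminus\{j\}}$. Since $(Q^{-1})_{jj}=D_{jj}/(1-r_j)$, we have $a+\operatorname{tr}f(Q)=\sum_jD_{jj}r_j/(1-r_j)$. As $1-r_j\le D_{jj}\le1$,

$$
\sum_{j\in B}r_j\le a+\operatorname{tr}f(Q)\le\sum_{j\in B}\frac{r_j}{1-r_j}.\tag{7}
$$

Decompose $X_B=F+ZQ^{1/2}D^{1/2}$, where $F=\mathrm E(X_B\mid X_C)$ and $Z$ is standard Gaussian and independent of $X_C$. Set

$$W=Z^\top(I-P_C)Z/N,\qquad H=Q^{1/2}WQ^{1/2},\qquad\xi=\|P_CZ\|_F^2-kc.$$

Then $W\sim W_{k,N}$ and $\xi+kc\sim\chi^2_{kc}$ are independent, and $\hat Q$ is $H$ rescaled to unit diagonal. Let $Y=N\operatorname{tr}\phi(W)-\mu_{k,N}$ and $R=N\sum_j\phi(H_{jj})\ge0$.

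**Lemma 3.** Let $\Pi$ be an orthogonal projection of rank at most $m$ that is a function of $X_C$. Let $x\ge k$ and $E_x=(\sqrt t+t)(\sqrt{nx}+x)$. With probability at least $1-Ke^{-x}$,

$$\|P_CX_B\|_F^2=\|P_CZ\|_F^2+Na+O(E_x),\tag{8}$$

$$\|\Pi X_B\|_F^2\ge\|\Pi Z\|_F^2-ma-KE_x,\tag{9}$$

$$-N\log\det\hat Q-\mu_{k,N}=Y+Nd-R+O(E_x),\tag{10}$$

and, if $x\le N$,

$$N\sum_j(H_{jj}-1)^2\le K(1+d)x.\tag{11}$$

*Proof.* Since $(\lambda-1)^2\le K\{\phi(\lambda)+\phi(\lambda)^2\}$, we have $\|Q-I\|_F\le K(\sqrt d+d)$ and $\|Q\|\le K(1+d)$. Expand

$$
\|\Pi X_B\|_F^2-\|\Pi Z\|_F^2=\|\Pi F\|_F^2+2\langle\Pi F,ZQ^{1/2}D^{1/2}\rangle+\operatorname{tr}\{(Q^{1/2}DQ^{1/2}-I)Z^\top\Pi Z\}.
$$

The rows of $F$ are independent, with a covariance matrix of trace $a$. By (4), $\|F\|_F^2=na+O(a\sqrt{nx}+ax)$.

Given $X_C$, the second term is centered Gaussian with variance at most $4\|Q\|\|F\|_F^2$, so it is $O(E_x)$.

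The matrix $Q^{1/2}DQ^{1/2}-I$ has the same eigenvalues as $D^{1/2}QD^{1/2}-I$. Its trace is therefore $-a$, and its Frobenius norm is at most $a+\|Q-I\|_F$. So the third term is $-a\operatorname{rank}\Pi+O(E_x)$. This proves (9). The same calculation with $\Pi=P_C$ proves (8), since $P_CF=F$.

Next,

$$-\log\det\hat Q=\sum_j\log H_{jj}+d-\log\det W=\operatorname{tr}\phi(W)+d-R/N+\operatorname{tr}\{(Q-I)W\}.$$

The last term has mean zero and is $O(E_x/N)$ by (4). This proves (10).

For a unit vector $y$, we have $\sum_jy_j(H_{jj}-1)=\operatorname{tr}\{A_y(W-I)\}$ with $A_y=Q^{1/2}\operatorname{diag}(y)Q^{1/2}$. Here $\|A_y\|_F^2\le\|Q\|\sum_jy_j^2Q_{jj}=\|Q\|$. Apply (4) at level $3x$ on a $1/2$-net of the sphere with at most $5^k$ points. This gives (11). ∎

### A.2. Proof of Theorem 1

By (4) and (5), the event

$$
\mathcal E=\Big\{\max_j|S_{jj}-1|\le4\sqrt{L/n},\quad\|\Sigma_{\mathcal{MM}}^{-1/2}S_{\mathcal{MM}}\Sigma_{\mathcal{MM}}^{-1/2}-I\|\le(m/n)^{1/4}\Big\}
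$$

has probability tending to one. All events below are intersected with $\mathcal E$. On it,

$$
\sum_{j\in B}n\hat\rho^2_{j|C}=\big(1+O(\sqrt{L/n})\big)\|P_CX_B\|_F^2,\qquad km\sqrt{L/n}=o(k\omega).\tag{12}
$$

Let $k\le x\le4kL$. Outside an event of probability $Ke^{-x}$, Lemma 3 and the tail bounds for $\xi$ and $Y$ hold at level $x$. In particular $\xi=O(k\omega)$, and

$$
U=\xi+2Y+(1+o(1))\,n(a+2d)-2R+O(E_x)+o(k\omega).\tag{13}
$$

We record two properties of $\mathcal T$. By Lemma 1(a), each $\theta\in\mathcal T$ satisfies $\theta^2\le\min(1,KL/m)$. Hence $\theta\omega=O(L)$. Also $\theta y_i-h(-\theta)=h(y_i)$ for $\theta=y_i/(1+y_i)$. Choosing the largest $y_i\le y$ therefore gives

$$
\max_{\theta\in\mathcal T}\frac m4\{\theta y-h(-\theta)\}\ge\min\Big\{\frac m4h(y)-1,\ 2\ell\Big\}\qquad(y\ge0).\tag{14}
$$

**Step 1: $\mathcal M$ is admissible.** For nonempty $B\subset\mathcal M$ and $C=\mathcal M\setminus B$, take $x=k\log(e^2m/k)+\log L$. The exceptional probabilities sum to at most $K\sum_k\binom mke^{-x}=O(1/L)$. We have $x\le2m+\log L=o(n)$ and $x=o(k\omega)$, so $E_x=o(nt+k\omega)$.

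Schur complements preserve the positive semidefinite order, so $\|W-I\|=o(1)$ on $\mathcal E$. Thus $H_{jj}=1+o(1)$ and $\lambda_i(\hat Q)=(1+o(1))\lambda_i(Q)$. By (11), $R=o(nt+k\omega)$.

Let $d_1$ and $f_1$ be the sums of $\phi$ and $f$ over the eigenvalues of $Q$ below $1-2\delta$, and put $d_0=d-d_1$. For a deterministic $n'=(1-o(1))n$, we obtain

$$
U\ge n'(a+2d)-2\sqrt{kmx}-Kk\sqrt x-o(k\omega),\qquad V\ge n'd_1.\tag{15}
$$

Put $s=(1-2\delta)\rho^2$. By (7) and Lemma 1(a),

$$a+2d_0+f_1\ge ks.\tag{16}$$

*Suppose $k\ge m/L^2$.* Then $x/k=O(\log L)$, so both square-root terms in (15) are $o(k\omega)$. Let $u=\min\{s,(a+2d_0)/k\}$. Subadditivity and concavity of $G$, together with (16), give

$$d_1\ge G(f_1)\ge G(k(s-u))\ge\frac kmG(m(s-u)).$$

For $\theta\in\mathcal T$, (15) gives $\theta U/4+(1-\theta)V/2\ge n'(\theta ku/4+d_1/2)-o(kL)$. By (14),

$$J/k\ge\min\{\mathcal I(n',s),\,2\ell\}-o(L).$$

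Since $(1-3\delta)(1+10\delta)\ge1+5\delta$, Lemma 1(b) gives $\mathcal I(n',s)\ge\mathcal I((1-3\delta)n,\rho^2)\ge(1+5\delta)\ell$. The pair passes.

*Suppose $k<m/L^2$.* Then $m>L^2$ and $\omega\sim\sqrt{mL}$. If $d_1>0$, then $V>0$ and the pair passes. Otherwise use (15) and (16), with $k\sqrt x=o(k\omega)$ and $\sqrt{kmx}\le k\sqrt{m\log m}+o(k\omega)$. Since $n\ge(1+10\delta)n_{\rm loc}$,

$$U/k\ge(1-3\delta)n\rho^2-2\sqrt{m\log m}-o(\omega)\ge2(1+5\delta-o(1))\sqrt{mL}.$$

Again the pair passes.

**Step 2: no other set of at least the same size is admissible.** Let $\mathcal N\ne\mathcal M$ with $\#\mathcal M\le\#\mathcal N\le m$. Put $B=\mathcal N\setminus\mathcal M$ and $C=\mathcal N\cap\mathcal M$. Then $k\ge1$, and $b=\#(\mathcal M\setminus C)$ is at most $k$. We show that $(B,C)$ fails.

The number of such sets with a given $k$ is at most

$$
\binom pk\sum_{b\le k}\binom mb\le\Big(\frac{e^2pm}{k^2}\Big)^k\le e^{3kL}.\tag{17}
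$$

We may therefore use level $x=4kL$ for all of them simultaneously. By (7), $t\le2k\eta$. Assumption 2 then gives $t=o(1)$, $nt=o(k\omega)$ and $E_x=o(k\omega)$.

Also $\|Q-I\|=o(1)$ and $H_{jj}\le\|X_j\|^2/(ND_{jj})\le1+o(1)$. Hence $\lambda_i(\hat Q)\ge(1-o(1))\lambda_i(W)$. Together with (13), this yields

$$
U\le\xi+2Y+o(k\omega),\qquad V\le(1+\delta/2)N\Phi(W).\tag{18}
$$

*Suppose $k\ge m/L^2$.* By (18), $J\le\max_{\theta\in\mathcal T}J_\theta+o(kL)$, where

$$J_\theta=\frac{\theta\xi}4+\frac{\theta Y}2+\frac{(1-\theta)(1+\delta/2)N}2\Phi(W)-\frac{km}4h(-\theta).$$

Put $\theta'=(1-\delta)\theta$. Then $\log\mathrm Ee^{\theta'\xi/4}=kc\,h(-\theta'/2)/2\le kc\,h(-\theta')/4$.

Tilting by $e^{\theta'Y/2}$ changes the degrees of freedom of $W$ to $\nu=(1-\theta')N\ge\max(\delta,1-\theta)N$. Since $(1-\delta)(1+\delta/2)\le1-\delta/2$, Lemma 2(b) applies under the tilted law. Using independence and $k+c\le m$, we get

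$$
\log\mathrm Ee^{(1-\delta)J_\theta}\le(1+o(1))\frac{k(m+1)}4h(-\theta')+\log2-(1-\delta)\frac{km}4h(-\theta)\le Kk.
$$

The last step uses $h(-\theta')\le(1-\delta)^2h(-\theta)$, which follows from the power series of $h$, and $h(-\theta')\le K$.

Thus $\Pr\{J_\theta>(1+2\delta)k\ell\}\le\exp\{-(1+0.9\delta)k\ell+Kk\}$. The middle bound in (17) is at most $\exp\{k(\ell+2+4\log L)\}$. The union over $\theta$, $\mathcal N$ and $k$ therefore has probability at most $KL\sum_{k\ge1}e^{-\delta k\ell/2}\to0$. Outside that union, all these pairs fail.

*Suppose $k<m/L^2$.* Now $x=4kL=o(n)$, so (5) gives $\lambda_{\min}(W)\ge1-o(1)$, and $V=0$. Lemma 2(a) gives $Y\le o(k\omega)$. By (10), the centered log-determinant part of $U$ is at most $o(k\omega)$.

For the other part, apply Lemma 3 to the pair $(B,\mathcal M)$ with $\Pi=P_{\mathcal M}-P_C$, and call the noise matrix $Z'$. The bound $t\le2k\eta$ holds for this pair too. By (8) and (9),

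$$\|P_CX_B\|_F^2\le\|P_{\mathcal M}Z'\|_F^2-\|\Pi Z'\|_F^2+o(k\omega).$$

The first term on the right is $\chi^2_{k(c+b)}$ and depends on $\mathcal N$ only through $B$. Apply (4) at level $k(L+\log L)$, with a union bound over at most $p^k$ sets $B$ and over $k$. With probability tending to one, this term is always at most $k(c+b)+2k\sqrt{mL}+o(k\omega)$.

The second term is $\chi^2_{kb}$. By (4) at level $4kL$, it is at least $kb-4k\sqrt{bL}=kb-o(k\omega)$. With (12), we conclude that $U\le(2+o(1))k\sqrt{mL}$. The pair fails.

With probability tending to one, $\mathcal M$ is therefore the unique largest admissible set. ∎

### A.3. Proof of Theorem 2

An estimator may discard observations, so we take $n=\lfloor(1-\varepsilon)n^*\rfloor$. We construct priors that give probability $1-o(1)$ to $\mathcal F(m,\rho,0)$ and under which every estimator fails with probability $1-o(1)$. Passing to subsequences, it suffices to treat the three cases below.

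The first two use a standard converse inequality (Verdú and Han, 1994). Let $\mathcal M$ be a uniform $k$-subset, let $X_{\mathcal M}$ have law $\mathbb P_1$, and let the other columns be independent standard Gaussian. Let $\Lambda$ be the density of $\mathbb P_1$ relative to the standard Gaussian law. Then, for every $z$,

$$
\Pr(\tilde{\mathcal M}=\mathcal M)\le\mathbb P_1(\log\Lambda>z)+e^z\Big/\binom pk.\tag{19}
$$

To see this, change to the standard Gaussian law on $\{\log\Lambda\le z\}$ and sum over the possible values of $\tilde{\mathcal M}$.

**Case 1: $m$ is bounded.** Assumption 1 and (3) force $\rho\to0$, and Proposition 1(b) gives $n^*\sim4L/\rho^2$. Plant one pair with unit variances and correlation $\rho$. Under $\mathbb P_1$, $\log\Lambda$ has mean $-\frac n2\log(1-\rho^2)\sim2(1-\varepsilon)L$ and variance $n\rho^2=O(L)$. Apply (19) with $k=2$ and $z=(2-\varepsilon)L$.

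**Case 2: $m\to\infty$ and $n^*=n_{\rm gl}$.** Put $s=(1+\varepsilon/2)\rho^2$. Lemma 1(b) gives $\mathcal I(n,s)\le(1-\varepsilon/2)\ell$.

Let $u$ attain the minimum in (2). The derivative at $u=0$ is negative, so $u>0$. Since $h(nu/m)\le4L/m$, we have $nu=O(\omega)$ and $u\to0$. Let $\nu=\lceil m/u\rceil$, and define $\lambda\in(0,1]$ by

$$f(\lambda)=m(s-u)/(1-\rho^2).$$

We may assume that $\rho$ tends to zero or stays away from zero. In both cases

$$\phi(\lambda)=(1+o(1))\,G(m(s-u))=O(mL/n).\tag{20}$$

The first equality follows from concavity of $G$ when $\rho\to0$. Otherwise both sides are asymptotic to $\log m$.

Let $v=m^{-1/2}(1,\dots,1)^\top$ and $\Sigma_0=I-(1-\lambda)vv^\top$. Plant the random precision block

$$\Theta_{\mathcal{MM}}=\Sigma_0^{-1/2}W\Sigma_0^{-1/2},\qquad W\sim W_{m,\nu}.$$

*The prior lies in the class.* The matrix $\nu\Theta_{\mathcal{MM}}$ is the Gram matrix of an auxiliary sample of size $\nu$ from $N(0,\Sigma_0^{-1})$. Regress its $j$th column on the others. The ratio of explained to residual sum of squares is $\Sigma_{jj}\Theta_{jj}-1$. Conditioning on the regressors gives the classical representation

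$$
\Sigma_{jj}\Theta_{jj}-1\overset d=\frac{(\sqrt{\gamma_0}\,\chi_\nu+g)^2+\chi^2_{m-2}}{\chi^2_{\nu-m+1}},\qquad\gamma_0=(\Sigma_0)_{jj}(\Sigma_0^{-1})_{jj}-1=\frac{m-1}{m^2}f(\lambda),
$$

with $g\sim N(0,1)$. Apply (4) at level $2\log m$ and take a union bound over $j$. With probability tending to one, all these ratios are at least

$$(1-o(1))(\gamma_0+u)=(1-o(1))\frac{s-u\rho^2}{1-\rho^2}\ge\frac{\rho^2}{1-\rho^2}.$$

This is the required bound on the multiple correlations.

*The likelihood ratio.* Write $X_{\mathcal M}=T\Sigma_0^{1/2}$ and $\hat S=T^\top T/n$. Given $W$, the rows of $T$ have covariance $\Omega=W^{-1}$. Put $y=n/\nu$ and $w=y/(1+y)$. Integrating over $W$ by means of (6), with $k=m$, gives

$$
\log\Lambda=\kappa(\nu+n)-\kappa(\nu)+\frac{\nu+n}2\operatorname{tr}\phi\big(I+w(\hat S-I)\big)+\frac n2\phi(\lambda)+\frac n2(1-\lambda)(1-v^\top\hat Sv).\tag{21}
$$

Since $y\le nu/m$, Lemma 1(a) gives

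$$w^2\le wy\le2h(y)\le8L/m,\qquad y=O(L).\tag{22}$$

By Jensen's inequality, $-2\kappa'(r)\ge-\sum_{i<m}\log(1-i/r)\ge m(m-1)/(2r)$ for $r\ge\nu$. Therefore

$$\kappa(\nu+n)-\kappa(\nu)\le-\frac{m^2}4\log(1+y)+o(mL).\tag{23}$$

By (5), $\|W-I\|$ and $\|\hat S-I\|$ are $o_P(1)$. Given $\Omega$ with $\|\Omega\|\le2$, the variable $\|\hat S-\Omega\|_F^2$ has mean $\{(\operatorname{tr}\Omega)^2+\operatorname{tr}\Omega^2\}/n$ and variance $O(m^2/n^2)$. The variance bound follows from the Gaussian Poincaré inequality. Indeed, with $T=Z\Omega^{1/2}$, the squared gradient in $Z$ is at most $Kn^{-2}m\|Z\|^2\|\hat S-\Omega\|^2$, whose mean is $O(m^2/n^2)$ by (5).

The same calculation for $W$ gives $\|W-I\|_F^2=(1+o_P(1))m^2/\nu$, and hence the same formula for $\|\Omega-I\|_F^2$. Moreover,

$$\operatorname{tr}\Omega=2m-\operatorname{tr}W+\operatorname{tr}f(W)=m+O_P(1+m^2/\nu),$$

and $\operatorname{tr}\{(\Omega-I)(\hat S-\Omega)\}=O_P(m/\sqrt{n\nu})$. Since $m/\nu=o(y)$, these estimates combine to

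$$\|\hat S-I\|_F^2=\frac{m^2}n\{1+y+o_P(y)+O_P(1/m)\}.$$

Taylor's formula and (22) now give

$$
\frac{\nu+n}2\operatorname{tr}\phi\big(I+w(\hat S-I)\big)=\frac{nw}4\|\hat S-I\|_F^2\,(1+o_P(w))=\frac{m^2y}4+o_P(mL).\tag{24}
$$

Finally, $v^\top\hat Sv=(v^\top\Omega v)\chi_n^2/n$ and $v^\top\Omega v\ge1/(v^\top Wv)$, where $v^\top Wv\sim\chi^2_\nu/\nu$. Hence $1-v^\top\hat Sv\le O_P(\sqrt{(1+y)/n})$. As $(1-\lambda)^2\le2\phi(\lambda)$, the last term of (21) is at most $O_P(\sqrt{mL(1+y)})=o_P(mL)$.

Inserting (20), (23) and (24) in (21) gives $\log\Lambda\le m\,\mathcal I(n,s)+o_P(mL)$. Apply (19) with $k=m$ and $z=(1-\varepsilon/3)m\ell$, using $\binom pm\ge e^{m\ell}$.

**Case 3: $n^*=n_{\rm loc}>n_{\rm gl}$.** Lemma 1 gives $n_{\rm gl}\ge n_{\rm d}\ge\sqrt{8m\ell}/\rho^2$, which forces $m>p^{1/9}$. We may assume $\log m/L\to\alpha>0$. Assumption 1 gives $\rho\to0$.

Let $c$ be the largest even integer not exceeding $m-m/L$, and let $k=m-c$. Then $c\sim m$ and $k=p^{\alpha+o(1)}$. Fix a set $C$ consisting of $c/2$ independent pairs, each with unit variances and correlation $\rho$. Put $Z=X_C\Sigma_{CC}^{-1/2}$ and $s=(1+\varepsilon/2)\rho^2$.

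Choose a uniform $k$-subset $B$ of the remaining indices, and let $\mathcal M=B\cup C$. For $j\in B$, set

$$X_j=Zg_j+\sqrt{1-s}\,e_j,\qquad g_j\sim N(0,sI_c/c),\quad e_j\sim N(0,I_n),$$

with all these vectors independent. The other columns are independent standard Gaussian. By (4), $\min_j\|g_j\|^2\ge(1-o_P(1))s$, so the prior lies in the class with probability tending to one.

Given $Z$ and $B$, the columns outside $C$ are independent. Their law is $\mathbb P_1=N(0,I+A)$ on $B$ and $\mathbb P_0=N(0,I)$ elsewhere, where $A=s(ZZ^\top/c-I)$. The Bayes rule selects the $k$ columns with the largest values of $\Lambda=d\mathbb P_1/d\mathbb P_0$.

By (5), for $Z$ in a set of probability $1-o(1)$, we have $\|A\|=O(\sqrt{L/m})=o(1)$ and

$$\frac{\|A\|_F^2}{2L}=(1+o(1))\frac{n^2s^2}{2mL}\to\tau^2,\qquad\tau=(1+\varepsilon/2)(1-\varepsilon)\sqrt2\,(1+\sqrt\alpha).$$

Fix any sequence of such $Z$. For every real $z$,

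$$\log\mathrm E_0\Lambda^z=\frac{1-z}2\log\det(I+A)-\frac12\log\det(I+(1-z)A)=\Big\{\frac{\tau^2z(z-1)}2+o(1)\Big\}L.$$

Under $\mathbb P_1$ the same formula holds with $z+1$ in place of $z$. The limits are finite and differentiable everywhere. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $L^{-1}\log\Lambda$ obeys large deviation principles with speed $L$, whose rates are the Legendre transforms of these limits. Thus, for $0<y<\tau$ and $z_y=(\tau y-\tau^2/2)L$,

$$\mathbb P_0(\log\Lambda>z_y)=p^{-y^2/2+o(1)},\qquad\mathbb P_1(\log\Lambda<z_y)=p^{-(\tau-y)^2/2+o(1)}.$$

Take $y=\tau/(1+\sqrt\alpha)$, so that $y^2/2<1$ and $(\tau-y)^2/2<\alpha$. By independence, with probability tending to one some column outside $\mathcal M$ has $\log\Lambda>z_y$ and some column in $B$ has $\log\Lambda<z_y$. The Bayes rule then fails.

For the last assertion of the theorem, note that $\|\Sigma-I\|=o_P(1)$ in Case 1. The same holds in Case 3, because the matrix with columns $g_j$ has norm $O_P(\sqrt s)$ by (5). In Case 2 it holds when $mL=o(n)$, since (20) then gives $\lambda\to1$. ∎

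### A.4. Remaining Proofs

**Proof of Theorem 3.** On $\{\hat{\mathcal M}=\mathcal M\}$, (4) and (5) give

$$(1-e_n)\mathcal B(\Sigma)^{-1}\preceq\hat\Theta\preceq(1+e_n)\mathcal B(\Sigma)^{-1},\qquad e_n=O_P(\sqrt{(m+L)/n}).$$

The eigenvalues of $\Sigma^{1/2}\mathcal B(\Sigma)^{-1}\Sigma^{1/2}$ lie in $[1-b_\Sigma,1+b_\Sigma]$. Theorem 1 completes the proof. ∎

**Proof of Proposition 1.** (a) Here $G(y)=(1+o(1))y/2$ uniformly on $[0,m\rho^2]$. Since $h'\le1$, it follows that $\mathcal I(n,\rho^2)\ge(1-o(1))mh(n\rho^2/m)/4$. Convexity of $h$ and Lemma 1(c) give $n_{\rm gl}\sim n_{\rm d}$.

(b) For fixed $t\in(0,1)$, there is a constant $K_t$ with $h(y)\ge(1-t)y-K_t$. Since $G'\le1/2$,

$$\mathcal I(n,\rho^2)\ge(1-t)\frac n{2m}G(m\rho^2)-K_tm.$$

With $m=o(\ell)$ and Lemma 1(c), this gives $n_{\rm gl}\sim n_{\rm c}$. Also $n_{\rm loc}=o(L/\rho^2)=o(n_{\rm c})$.

(c) Here $n_{\rm d}\sim\sqrt{8m\ell}/\rho^2$. Fix $t$ in Lemma 1(c). Along subsequences with $m\rho^2$ bounded, both $2m\ell/G((1-t)m\rho^2)$ and the second term of (1) are $o(n_{\rm d})$. Along subsequences with $m\rho^2\to\infty$, both are asymptotic to $n_{\rm c}$. Let $t\uparrow1$. ∎

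**Proof of Proposition 2.** Plant a block of size $m$ with unit variances and common correlation $r=3\rho/\sqrt m\le3/m$. For large $m$ its eigenvalues lie in $[1/2,4]$. Each squared multiple correlation in the block equals $(m-1)r^2/\{1+(m-2)r\}\ge\rho^2$. The bound on $n$ gives $r\le\frac12\sqrt{L/n}$.

Fix $j\in\mathcal M$ and regress each other column on $X_j$. A Gaussian union bound, with $\max_i|S_{ii}-1|=o_P(1)$, gives

$$\max_{i\ne j}\frac{|S_{ij}|}{\sqrt{S_{ii}S_{jj}}}\le\Big(\frac12+\sqrt2+o_P(1)\Big)\sqrt{L/n}.$$

As $\frac12+\sqrt2<2$, thresholding removes every off-diagonal entry of column $j$ with probability tending to one. CCS then omits $j$. ∎
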